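# Finding Stationary Points of Smooth Nonconvex Functions with Exact Subspace Search: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study methods that can globally minimize a possibly nonconvex function on $\mathbb R^n$ over any disc of dimension at most $k$. Let $L$ be the Lipschitz constant of the gradient, $\Delta$ the initial gap, $N$ the number of searches, and $\theta=1-k/n$. Suppose that $n-k\ge C_0N^4$ for an absolute constant $C_0$. Then the square of the best gradient norm that randomized methods guarantee in expectation has order $\theta^{1-2^{-N}}L\Delta$ for $N\le\log_2\log_2(1/\theta)-3$, and order $\theta L\Delta/N$ for $N\ge2\log_2\log_2(1/\theta)$. If $n-k\ge2N$, deterministic methods improve the classical rate $L\Delta/N$ by at most a factor of order $\log N$, however small $\theta$ is.

Exact minimization over lines and planes was a part of the earliest optimal methods for smooth convex problems. As recalled in [1], Nemirovski found that such low-dimensional searches leave the worst-case convex rate unchanged. Searches over the span of all previous gradients are analyzed in [2]. Guminov, Nesterov, Dvurechensky, and Gasnikov [1, 3] used linesearch to construct accelerated methods that also apply without convexity, with the guarantee $\min_t\|\nabla f(x_t)\|^2\le2L\Delta/N$. This matches the lower bound of Carmon, Duchi, Hinder, and Sidford [4]. That bound, however, concerns oracles that describe $f$ near one point, whereas a search compares the values of $f$ on a whole set. For exact linesearch, a slow example for steepest descent is given in [5]. Minimization over random subspaces has been studied for global optimization [6], and minimization over full-dimensional balls for convex problems [7]. We know of no previous minimax bounds for finding stationary points with searches of arbitrary dimension.

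Below we determine how far the nonconvex guarantee of [1] can be improved by enlarging the searches. In sufficiently high dimension, even global minimization over 99% of the variables changes only its constant. When the fraction tends to one, randomized methods gain a polynomial factor in $1/\theta$. Deterministic methods gain at most a logarithm of $N$ as long as $n-k\ge 2N$.

Let $\mathcal F(L,\Delta)$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with bounded sublevel sets such that
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad f(0)-\min f\le\Delta .$$
The norm is Euclidean. Fix $0\le k<n$. A *disc* is a set
$$S=\{x\in V:\|x-\bar x\|\le\rho\},$$
where $V$ is an affine subspace of dimension at most $k$, $\bar x\in V$, and $\rho\in[0,\infty]$. Thus points, segments (if $k\ge1$), and entire affine subspaces of dimension at most $k$ are discs.

A *search* over $S$ returns a global minimizer $x$ of $f$ on $S$, together with $f(x)$ and $\nabla f(x)$. If there are several minimizers, the lexicographically least one is returned. A method chooses at most $N$ discs adaptively, by Borel rules, and receives the points $x_1,x_2,\dots$. Only searches are counted. Define
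$$\mathcal E_N=\inf_{\text{randomized methods}}\ \sup_{f\in\mathcal F(L,\Delta)}\mathbb E\min_{t}\|\nabla f(x_t)\|.$$
Put $m=n-k$ and $\theta=m/n$. Let $N_0=\lfloor\log_2\log_2(1/\theta)\rfloor$ if $\theta\le1/4$, and $N_0=0$ otherwise.

We first describe the method that gives the upper bounds. The operation $\mathrm{Search}(x,\rho)$ freezes a uniformly random set of $m$ coordinates of $x$. It then minimizes $f$ over the other $k$ coordinates within distance $\rho$ of $x$.

---

**Algorithm 1:** Random search with shrinking radii

**Input:** $L$, $\Delta$, $N$, and an integer $J$ with $1\le J\le\min\{N,N_0\}$
**Output:** $x$

1. Set $T=N-J+1$, $\ \nu=\theta^{2^{-J}}$, $\ \delta=\sqrt{\theta L\Delta/(\nu T)}$
2. Set $R_j=2^{-j}\nu^{2^j}\delta/(\theta L)$ for $j=0,\dots,J$
3. Set $x=0$ and draw $i$ uniformly from $\{0,\dots,T-1\}$
4. **repeat** $i$ times: $x=\mathrm{Search}(x,R_0/(1-\theta))$
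5. **for** $j=0,\dots,J-1$ **do**
6. $\quad$ Draw $\rho$ uniformly from $[0,R_j-R_{j+1}]$ and set $x=\mathrm{Search}(x,\rho)$
7. **end for**

---

**Theorem 1.** *Let $\theta\le1/4$ and $f\in\mathcal F(L,\Delta)$. Algorithm 1 makes at most $N$ searches, and its output satisfies*
$$\mathbb E\|\nabla f(x)\|\le71\left(\frac{\theta^{1-2^{-J}}L\Delta}{N-J+1}\right)^{1/2}.$$

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that, if $n-k\ge C_0N^4$, then*

(a) $\ \mathcal E_N^2\ge c_0\,\theta L\Delta/N$;

(b) $\ \mathcal E_N^2\ge c_0\,\theta^{1-2^{-N}}L\Delta$, *provided that $N\le N_0-3$.*

Take $J=\min\{N,N_0\}$ in Theorem 1, and note that $\theta^{2^{-N_0}}>1/4$. For $\theta>1/4$, use gradient descent instead. Under the dimension condition of Theorem 2, we obtain, up to absolute constants,
$$\mathcal E_N^2\asymp\begin{cases}\theta^{1-2^{-N}}L\Delta,&N\le N_0-3,\\[2pt] \theta L\Delta/N,&N\ge2N_0.\end{cases}$$
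So, for small $\theta$, the first searches yield the factors $\theta^{1/2},\theta^{3/4},\theta^{7/8},\dots$, and no method does better.

**Theorem 3.** *Let $n-k\ge2N$. For every deterministic method there is $f\in\mathcal F(L,\Delta)$ such that*
$$\min_{t\le N}\|\nabla f(x_t)\|^2\ge\frac{L\Delta}{8N(5+\ln N)}.$$
*This remains true if the method may search over arbitrary nonempty closed subsets of $k$-dimensional affine subspaces.*

As an example, let $B=L\Delta/\varepsilon^2$ be a large integer, $n=2B^2$, and $k=n-2B$, so that $\theta=1/B$. By Theorems 1 and 2, the number of randomized searches needed for expected gradient norm $\varepsilon$ is $\log_2\log_2B+O(1)$. By Theorem 3, deterministic methods need $\Omega(B/\log B)$ searches.

Three points are left open. We do not know whether the logarithm in Theorem 3 can be removed. For $N_0-3<N<2N_0$, our bounds on $\mathcal E_N^2$ differ by a factor $O(N)$. The exponent 4 in the dimension condition has not been optimized.

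The proofs use several earlier ideas. The shrinking radii play a role similar to recursive regularization [8]. Smoothed maxima of staggered pieces are used for convex lower bounds in [9]. The chain in Theorem 2(a) is a variant of the one in [4], and its random rotation follows [4, 10]. The norm that hides undiscovered directions is related to the wall function of [11]. A doubly logarithmic lower bound in a different model, that of second-order convex minimization, appears in [12].

Replacing $f(x)$ by $Ls^2f(x/s)$ leaves the ratio $\|\nabla f\|^2/(L\Delta)$ unchanged. We therefore take $L=1$ throughout, and in the lower bounds we choose any convenient $\Delta$.

**Proof of Theorem 1.** Let $M_x(r)=\min_{\|y-x\|\le r}f(y)$, with $M_x(r)=f(x)$ for $r<0$. Define the slope at scale $R$ by
$$s(x,R)=\frac{f(x)-M_x(R)}{R}.$$
A step of length $R$ against the gradient shows that
$$\|\nabla f(x)\|\le s(x,R)+R/2.\tag{1}$$

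The point $x^+=\mathrm{Search}(x,\rho)$ satisfies
$$\mathbb Ef(x^+)\le M_x((1-\theta)\rho)+\theta\rho^2/2.\tag{2}$$
Indeed, let $x+(1-\theta)v$, with $\|v\|\le\rho$, attain $M_x((1-\theta)\rho)$, and let $P$ project onto the free coordinates. The point $x+Pv$ lies in the disc. Its mean is $x+(1-\theta)v$, and its total variance is $\theta(1-\theta)\|v\|^2$. The quadratic upper bound for $f$ at the mean gives (2).

Let $y_0=0,y_1,\dots,y_T$ be the points that line 4 would produce in $T$ repetitions. By (2) and $\theta\le1/4$,
$$\mathbb Ef(y_{i+1})\le\mathbb Ef(y_i)-R_0\,\mathbb Es(y_i,R_0)+\theta R_0^2 .$$
Since $J\le N_0$, we have $\nu\le1/2$. Summing over $i$, we find that after line 4
$$\mathbb Es(x,R_0)\le\frac{\Delta}{TR_0}+\theta R_0=(1+\nu)\delta\le\frac32\delta .$$

Now consider line 6 with $x$ fixed, $R=R_j$, and $R'=R_{j+1}$. We have $M_{x^+}(R')\ge M_x(\rho+R')$, and $M_x$ is nonincreasing. Hence (2) gives
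$$R'\,\mathbb Es(x^+,R')\le\frac{\theta R^2}2+\frac1{R-R'}\int_0^{R-R'}\big[M_x(\rho-\theta R)-M_x(\rho+R')\big]\,d\rho .$$
The integral equals
$$\int_{-\theta R}^{R'}M_x-\int_{R-R'-\theta R}^{R}M_x\le(R'+\theta R)\,(f(x)-M_x(R)).$$
Therefore
$$\mathbb Es(x^+,R')\le\frac{\theta R^2}{2R'}+\frac{1+\theta R/R'}{1-R'/R}\,s(x,R).$$

Write $\nu_j=\nu^{2^j}$. Then $R'/R=\nu_j/2$, and $\theta\le\nu_j^2$ for $j<J$. So the first term equals $2^{-j}\delta$, and the coefficient of $s(x,R)$ is at most $(1+2\nu_j)/(1-\nu_j/2)\le e^{3\nu_j}$. Since $\sum_j\nu_j\le1$, the output satisfies $\mathbb Es(x,R_J)\le e^3(\frac32+2)\delta$. Finally, $R_J\le\delta/2$, and (1) gives the bound $71\delta$. ∎

**Remark.** When $\theta N\ge1$, the order $\theta L\Delta/N$ is also attained with gradient steps and searches of infinite radius alone. It suffices to treat $\theta\le1/2$. Put $\mu=\theta/(1-\theta)$ and
$$D(x)=f(x)-\min_y\{f(y)+\tfrac\mu2\|y-x\|^2\}.$$
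The trial point $x+P(y-x)/(1-\theta)$ shows that $\mathrm{Search}(x,\infty)$ decreases $f$ by at least $D(x)$ in expectation. After a uniformly random number $i<T$ of such searches, $\mathbb ED(x)\le\Delta/T$.

From this point, take $T$ gradient steps with stepsize $1/3$ on $\hat f=f+\mu\|\cdot-x\|^2$. Since $\hat f(y)\ge f(x)-D(x)+\frac\mu2\|y-x\|^2$, every iterate satisfies $\mu\|y-x\|^2\le2D(x)$, and one satisfies $\|\nabla\hat f(y)\|^2\le6D(x)/T$. For that iterate, $\mathbb E\|\nabla f(y)\|^2\le(12/T+32\theta)\Delta/T$.

All three hard functions below are Moreau envelopes. We use the following standard facts.

**Lemma 1.** *Let $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with bounded sublevel sets, and let $\Phi+\frac14\|\cdot\|^2$ be convex. Then*
$$f(x)=\min_z\{\Phi(z)+\tfrac12\|x-z\|^2\}$$
*has bounded sublevel sets and a 1-Lipschitz gradient. The minimizer $z(x)$ is unique, $\nabla f(x)=x-z(x)$, and $\min\Phi\le f\le\Phi$. For a disc $S$, the minimizers $x$ of $f$ on $S$ are the projections onto $S$ of the minimizers $z$ of*
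$$\Phi(z)+\tfrac12\operatorname{dist}(z,S)^2,\tag{3}$$
*and then $z=z(x)$.*

**Proof.** The inner problem is strongly convex. The function $f-\frac12\|\cdot\|^2$ is concave, being an infimum of affine functions. The function
$$f(x)+\tfrac12\|x\|^2=\min_z\{\Phi(z)+\tfrac14\|z\|^2+\|x-z/2\|^2\}$$
is convex. Together these properties imply that $\nabla f$ exists and is 1-Lipschitz. The quadratic $\Phi(z(x))+\frac12\|\cdot-z(x)\|^2$ touches $f$ from above at $x$, which gives the gradient. The bounds on $f$ and on its sublevel sets are immediate. Exchanging the minimizations over $x\in S$ and $z$ gives the last assertion. ∎

**Proof of Theorem 3.** Let $p(s)=s/2+s|s|/4$. Then
$$p'(s)=\frac{1+|s|}2,\qquad p'(s)^2=\frac14+|p(s)|.\tag{4}$$
For orthonormal vectors $u_1,\dots,u_N$, write $z_j=\langle u_j,z\rangle$. Put $\eta=1/(4N)$ and
$$h_t(z)=\max\Big\{-N-1,\ \max_{j\le t}\big(-j-p(z_j)\big)\Big\},\qquad\Phi_t=h_t+\frac\eta2\|\cdot\|^2 .$$
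Since $p'$ is $\frac12$-Lipschitz, Lemma 1 applies. Let $f_t$ be the envelope of $\Phi_t$, and let $f=f_N$. Then $f\ge f_t$ and $f(0)-\min f\le N$.

We choose the vectors while running the method. When it presents its $t$th set $S_t$, take a unit vector $u_t$ orthogonal to all points of $S_t$, to $u_1,\dots,u_{t-1}$, and to $x_1,\dots,x_{t-1}$. These span a space of dimension at most $k+1+2(N-1)<n$. Answer the search using $f_t$, and let $x_t$ be the returned point.

Let $z=z(x_t)$ be the inner minimizer for $f_t$, and put $\lambda=h_t(z)$. Its optimality condition is
$$g:=x_t-z=\eta z-\sum_{j\le t}\alpha_jp'(z_j)u_j.\tag{5}$$
Here the weights $\alpha_j\ge0$ are supported on the active pieces. Their sum is at most 1, with equality if $\lambda>-N-1$.

By construction, $x_t\perp u_j$ for all $j\ge t$. Hence (5) gives $z_j=0$ for $j>t$. It also gives $0\le z_t\le p'(z_t)$, so $z_t\le1$ and
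$$\lambda\ge-t-3/4 .$$
Thus the constant piece and all pieces with $j>t$ lie below $\lambda$ at $z$. It follows that $\Phi_N(z)=\Phi_t(z)$, and so $f(x_t)=f_t(x_t)$. Since $f\ge f_t$, the gradients at $x_t$ agree as well. Moreover, the minimizers of $f$ on $S_t$ form a subset of those of $f_t$ that contains $x_t$. All answers are therefore correct for $f$.

It remains to bound $g$. Since $|z_j|\le2p'(z_j)$, equation (5) yields $-\langle g,u_j\rangle/p'(z_j)\ge\alpha_j-2\eta$. For an active index $j$, (4) gives $p'(z_j)^2=\frac14+|j+\lambda|$. Sum over the active indices and apply the Cauchy–Schwarz inequality:
$$\frac14=(1-2\eta N)^2\le\|g\|^2\sum_{j=1}^N\frac1{\frac14+|j+\lambda|}\le2(5+\ln N)\|g\|^2 .$$
With $\Delta=N$, this is the required bound. ∎

Against randomized methods, the vectors must be fixed in advance. Let $U=(u_1,\dots,u_N)$ be a uniformly random orthonormal frame, and put
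$$q=\frac{\sqrt\theta}2,\qquad\kappa=6\sqrt{N/n},\qquad\text{so that}\quad \frac\kappa q=12\sqrt{N/m}.$$
Assume that $m\ge64N^3$. For $0\le s\le N$, define the norms
$$\psi_s(v)=\min_{\xi\in\mathbb R^s}\Big\{\Big\|v-\sum_{j\le s}\xi_ju_j\Big\|+\kappa\|\xi\|_1\Big\},\qquad\psi=\psi_N .$$
They satisfy $\kappa\|v\|\le\psi(v)\le\psi_s(v)\le\|v\|$.

Let $S$ be a disc with center $\bar x$, and let $Q$ be the orthogonal projector onto the normal space of its subspace $V$. Thus $Q$ has rank at least $m$. Denote by $Z_s$ the span of $\bar x,u_1,\dots,u_s$ and their images under $Q$, and by $P_s$ the orthogonal projector onto $Z_s$. We call $S$ *$t$-regular* if

(i) $\|P_su_j\|\le\kappa$ for $s\in\{t-1,t\}$ and all $j>s$;

(ii) $\|Qv\|\ge q\|v\|$ for all $v\in\operatorname{span}(u_t,\dots,u_N)$.

**Lemma 2.** *Let $S$ be $t$-regular, $s\in\{t-1,t\}$, $v\in\mathbb R^n$, and $\zeta=v-P_sv$. Then*
$$\Big(\sum_{j>s}\langle u_j,P_sv\rangle^2\Big)^{1/2}\le\psi_s(P_sv)\le\psi(v).\tag{6}$$
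*In particular, $\psi=\psi_s$ on $Z_s$. For $\alpha\in[0,1]$,*
$$\operatorname{dist}(v-\alpha\zeta,S)^2\le\operatorname{dist}(v,S)^2-(2\alpha-\alpha^2)\|Q\zeta\|^2.\tag{7}$$
*If $s=t-1$, then also*
$$\|Q\zeta\|\ge q\|\zeta\|-2\psi(v).\tag{8}$$

**Proof.** The first inequality in (6) follows from the definition of $\psi_s$. Write $v=w+U\xi$ with $\psi(v)=\|w\|+\kappa\|\xi\|_1$. Then
$$P_sv=\sum_{j\le s}\xi_ju_j+\Big[P_sw+\sum_{j>s}\xi_jP_su_j\Big],$$
$$\zeta=\sum_{j>s}\xi_ju_j+\Big[w-P_sw-\sum_{j>s}\xi_jP_su_j\Big].$$
By (i), both brackets have norm at most $\psi(v)$. The first identity gives (6), and the second together with (ii) gives (8).

For (7), use the formula
$$\operatorname{dist}(v,S)^2=\|Q(v-\bar x)\|^2+\big(\|(I-Q)(v-\bar x)\|-\rho\big)_+^2 .$$
The space $Z_s$ contains $\bar x$, and both $Z_s$ and $Z_s^\perp$ are invariant under $Q$. Replacing $v$ by $v-\alpha\zeta$ therefore decreases the first term by $(2\alpha-\alpha^2)\|Q\zeta\|^2$ and does not increase the second. ∎

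**Lemma 3.** *Let $m\ge64N^3$, and let $f_U$ be a family of objectives. Suppose that, for each $t$, some Borel function of $(S,u_1,\dots,u_t)$ equals the answer for $f_U$ whenever $S$ is $t$-regular. Then, for any randomized method, with probability at least $1/2$ its $t$th disc is $t$-regular for every $t\le N$.*

**Proof.** Fix the random seed. Run the method with these Borel functions in place of the true answers, extending its rules arbitrarily if necessary. If all discs of this run are regular, it coincides with the true run by induction. It therefore suffices to estimate the probability for the modified run, in which $S_t$ depends only on $u_1,\dots,u_{t-1}$.

For (i), condition on $u_1,\dots,u_s$. The vector $u_j$ is uniform on the sphere of their orthogonal complement, which has dimension $n'\ge n/2$. The vector $P_su_j$ is its projection onto a fixed subspace of dimension at most $s+2\le N+1$. For a uniform unit vector $u\in\mathbb R^{n'}$, a projector $P$ of rank $d<n'$, and $\beta>1$, Lemma 2.2 of [13] gives
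$$\Pr\{\|Pu\|^2\ge\beta d/n'\}\le\exp\big(\tfrac d2(1-\beta+\ln\beta)\big).$$
Take $d=N+1$ and $\beta=8$, so that $\beta d/n'\le\kappa^2$. There are $N^2$ triples $(t,s,j)$. Hence (i) fails somewhere with probability at most $N^2e^{-2(N+1)}<1/4$.

For (ii), condition on $u_1,\dots,u_{t-1}$, and let $n'=n-t+1$. Let $Q'$ project onto the intersection of their orthogonal complement with the range of $Q$. Its rank $m'$ is at least $m/2$, so $\theta'=m'/n'\ge\theta/2$. Consider the matrix $G=(\langle u_i,Q'u_j\rangle)_{i,j\ge t}$. Its diagonal entries have mean $\theta'$ and variance $2\theta'(1-\theta')/(n'+2)$. Its other entries have second moment at most $\theta'/(n'-1)$. Thus
$$\mathbb E\|G-\theta'I\|_F^2\le2N^2\theta'^2/m' .$$
By Markov's inequality, $G\succeq\frac{\theta'}2I\succeq q^2I$ except with probability at most $16N^2/m$. Since $\|Qv\|\ge\|Q'v\|$, condition (ii) fails for some $t$ with probability at most $16N^3/m\le1/4$. ∎

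In each part of Theorem 2, we verify the hypothesis of Lemma 3 and bound the gradient from below at the answer to a regular disc. Averaging over $U$ then shows that $\mathcal E_N$ is at least half of that bound.

**Proof of Theorem 2(a).** Fix smooth nonnegative functions $\sigma,\tau,\omega$ on $\mathbb R$ with the following properties:

- $\sigma$ is nondecreasing, $\sigma=0$ on $(-\infty,1]$, and $\sigma=1$ on $[2,\infty)$;
- $\tau$ is nondecreasing, $\tau'\ge1$ on $[-2,2]$, and $\tau'=0$ outside $(-3,3)$;
- $\omega$ is nonincreasing, $\omega=0$ on $[-1,\infty)$, and $\omega'=-1$ on $(-\infty,-2]$.

For $y\in\mathbb R^N$, put $y_0=2$ and
$$\varphi(y)=\sum_{j=1}^N\big[\omega(y_j)-\sigma(y_{j-1})\tau(y_j)\big].$$
There is an absolute constant $A\ge1$ such that
$$-A\le\partial_j\varphi\le0,\qquad\|\nabla^2\varphi\|\le A,\qquad\varphi(0)-\inf\varphi\le AN.$$
If $|y_j|\le1$ for all $j\ge t$, the terms with $j>t$ vanish. Comparing the gradient at $y$ with that at $(y_1,\dots,y_{t-1},0,\dots,0)$, we obtain
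$$\|(\partial_j\varphi(y))_{j\ge t}\|\le A\big(1+\|(y_j)_{j\ge t}\|\big).\tag{9}$$

Set $\gamma=q^2/(10A)$, $r=5N\kappa$, and $\eta=\gamma/(40N)$. If $C_0$ is large enough, then $r\le q/20$ and $rA\sqrt N\le1/4$. Let $f_U$ be the envelope of
$$\Phi(z)=\gamma\varphi(U^\top z)+\frac\eta2\|z\|^2\quad\text{on }K=\{\psi\le r\},\qquad\Phi=+\infty\ \text{ outside }K.$$
By Lemma 1, $f_U\in\mathcal F(1,\gamma AN)$.

*A regular search reveals at most one new direction.* Let $S$ be $t$-regular, and let $z$ be any minimizer of (3). Put $y=U^\top z$ and $\zeta=z-P_{t-1}z$. By (6), the points $z-\alpha\zeta$, $0\le\alpha\le1$, lie in $K$, and $\|(y_j)_{j\ge t}\|\le\|\zeta\|+r$. Compare $z$ with these points as $\alpha\downarrow0$. Since $\zeta\perp u_1,\dots,u_{t-1}$, inequalities (7) and (9) give
$$\|Q\zeta\|^2\le\gamma A(1+r+\|\zeta\|)\|\zeta\| .$$
On the other hand, (8) implies $\|Q\zeta\|^2\ge q^2\|\zeta\|^2-4qr\|\zeta\|$. Therefore
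$$\|\zeta\|\le\tfrac1{10}(1+r+\|\zeta\|)+\tfrac15 .$$
This yields $\|\zeta\|\le1/2$, and hence $|y_j|<1$ for all $j\ge t$.

The point $P_tz\in K$ has the same first $t$ coordinates in the frame as $z$. Its other coordinates have absolute value at most $r$. So it has the same value of $\varphi$, and by (7) it is no farther from $S$. Unless $P_tz=z$, it has a strictly smaller norm, which contradicts minimality. Thus all minimizers of (3) lie in
$$\{z\in Z_t:\ \psi_t(z)\le r,\ |\langle u_t,z\rangle|\le1\}.$$
This set and the restriction of (3) to it are determined by $S,u_1,\dots,u_t$. Hence Lemma 3 applies.

*The gradient at the answer is large.* Let $j$ be the first index with $y_j<2$. It exists because $|y_N|<1$. Since $\sigma(y_{j-1})=1$, we have $\partial_j\varphi(y)\le-1$. Write $z=w+U\xi$ with $\|w\|\le r$ and $\|\xi\|_1\le5N$. Using the standard basis $e_1,\dots,e_N$, choose $d\in\mathbb R^N$ as follows.

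- If some $\xi_i\le-3$, then $y_i\le-2$ and $\partial_i\varphi(y)\le-1$. Take $d=e_i$.
- Otherwise, if some $\xi_i\ge4$, then $y_i\ge3$ and $\partial_i\varphi(y)=0$. Take $d=e_j-e_i$.
- Otherwise $\|\xi\|_1\le4N$. Take $d=e_j$.

In every case, $\langle\nabla\varphi(y),d\rangle\le-1$ and $\|\xi+d\|_1\le5N$. So $z'=U(\xi+d)$ belongs to $K$, and $z'-z=Ud-w$ has norm at most 2. If $x$ is the answer and $g=x-z$ its gradient, the optimality of $z=z(x)$ gives
$$\langle g,z'-z\rangle\le\langle\gamma U\nabla\varphi(y)+\eta z,\,z'-z\rangle\le-\gamma+\gamma rA\sqrt N+10N\eta\le-\gamma/2 .$$
Thus $\|g\|\ge\gamma/4$. With $\Delta=\gamma AN$, this reads $\|g\|^2\ge\theta\Delta/(640A^2N)$. ∎

**Proof of Theorem 2(b).** Here the hard function is convex. Its minimizer has components of rapidly decreasing lengths, and the error made in finding one component conceals the next.

Let $\nu=\theta^{2^{-N}}$. The assumption $N\le N_0-3$ gives $\nu\le2^{-8}$. Define
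$$d_j=\frac{400\cdot2^{j+3}\,\nu^{2^{j-1}}}{q^2},\qquad a_j=\frac{qd_j}{20},\qquad w_j=\sum_{i\le j}d_iu_i,\quad w_0=0 .$$
Direct substitution shows that, for $1\le j\le N$,
$$d_{j+1}\le d_j/16,\qquad a_j^2=2^{j+2}d_{j+1},\qquad a_j\ge a_N\ge2^{N+2}.\tag{10}$$
For large $C_0$ we have $\kappa\le q/80$, whence
$$\psi(w_i-w_{j-1})\le2\kappa d_j\le a_j/2\qquad(j-1\le i\le N).\tag{11}$$
Put
$$\ell_j(z)=2^j|\langle u_j,z\rangle-d_j|,\qquad W_j(z)=a_j\big(\psi(z-w_{j-1})-a_j\big),$$
$$H_t=\max_{j\le t}\max\{\ell_j,W_j\}\ge0 .$$
Let $f_U$ be the envelope of $\Phi=H_N+\frac\eta2\|\cdot\|^2$. Here $\eta>0$ is independent of $U$ and so small that
$$\eta\big(\|w_N\|+2a_1/\kappa\big)\le1,\qquad\eta\|w_N\|^2\le1 .$$
By (10) and (11), $H_N(w_N)=0$ and $H_N(0)\le2d_1$. Thus $f_U\in\mathcal F(1,\Delta)$ with $\Delta=2d_1=51200\,\nu/\theta$.

Let $S$ be $t$-regular, and let $z$ be the unique minimizer of
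$$H_t(z)+\tfrac\eta2\|z\|^2+\tfrac12\operatorname{dist}(z,S)^2 .$$
By (6) and (7), replacing $z$ by $P_tz$ increases none of the three terms, so $z\in Z_t$. Since $\psi=\psi_t$ on $Z_t$, the point $z$ is determined by $S,u_1,\dots,u_t$. Let $x$ be its projection onto $S$, and put
$$g=x-z,\qquad\lambda=H_t(z),\qquad v=z-w_{t-1}.$$
Optimality gives $g-\eta z\in\partial H_t(z)$, and $W_t(z)\le\lambda$ gives
$$\psi(v)\le a_t+\lambda/a_t.\tag{12}$$

*The level $\lambda$ is at least $a_t^2$.* Suppose that $\lambda<a_t^2$. Then $\psi(v)\le2a_t$. From $\ell_t(z)\le\lambda$ and (10), we get $\langle u_t,v\rangle\ge d_t-4d_{t+1}\ge3d_t/4$. Put $\zeta=v-P_{t-1}v=z-P_{t-1}z$. By (6), $\|\zeta\|\ge3d_t/4-\psi(v)$. Applying (7) to $z$ with $\alpha=1$, and (8) to $v$, we obtain
$$\|g\|=\operatorname{dist}(z,S)\ge\|Q\zeta\|\ge\tfrac34qd_t-3\psi(v)\ge9a_t .$$

For $j<t$, (11) gives $\psi(z-w_{j-1})\le2a_t+a_j/2<a_j$. So $W_j(z)<0$, and this piece is inactive. All other pieces of $H_t$ are $a_t$-Lipschitz. Moreover, $\eta\|z\|\le\eta(\|w_{t-1}\|+\psi(v)/\kappa)\le1$. Hence $\|g\|\le a_t+1<9a_t$, a contradiction.

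*The later pieces do not affect the answer.* Now (12) gives $\psi(v)\le2\lambda/a_t$. Let $j>t$. Since $v\in Z_t$, (6) gives $|\langle u_j,z\rangle|=|\langle u_j,v\rangle|\le\psi(v)$. By (10) and (11),
$$\ell_j(z)\le\frac{a_t^2}2+2^N\frac{2\lambda}{a_t}\le\lambda,\qquad W_j(z)\le\frac{a_t}{16}\Big(\frac{2\lambda}{a_t}+\frac{a_t}2\Big)\le\lambda .$$
Thus $H_N(z)=H_t(z)$. As $H_N\ge H_t$ everywhere, $z$ is the unique minimizer of (3). The answer is therefore $x$, with gradient $g$, and Lemma 3 applies.

*The gradient at the answer is large.* The inequalities $\ell_j(z)\le\lambda$ for all $j$ give $\|U^\top(z-w_N)\|\le\lambda$. The distance from $z$ to the span of the frame is at most $\psi(v)\le\lambda$. So $\|z-w_N\|\le2\lambda$. Since $\Phi$ is convex and $g\in\partial\Phi(z)$,
$$2\lambda\|g\|\ge\Phi(z)-\Phi(w_N)\ge\lambda-\tfrac12\ge\lambda/2 .$$
Hence
$$\|g\|^2\ge\frac1{16}=\frac{\theta^{1-2^{-N}}\Delta}{819200}.\qquad∎$$

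For $k\ge1$, Theorem 2 also covers searches along rays, which are used by the method ALSM of [1]. The functions in each hard family are rotations of a single function with bounded sublevel sets. A ray can therefore be replaced, without changing the answer, by a segment whose length does not depend on $U$.
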